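\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{alg}[lemma]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbx}{\mathbb{X}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\NE}{\operatorname{NE}}
\newcommand{\eNE}{\epsilon\NE}
\DeclareMathOperator{\Var}{Var}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The size of polyhedral approximations to the set of Nash equilibria\\ for smooth convex games on simplices}
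\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feinstein, Hey and Rudloff~\cite{FHR} approximate the set of Nash equilibria of a convex game by a finite union of polytopes that contains every equilibrium and consists of $\epsilon$-equilibria only. Their method needs jointly convex costs and comes without a bound on the number of polytopes.

We bound this number from both sides. Suppose that each of $N$ players chooses a point of a simplex with $m$ vertices and that the players share $q$ linear inequalities. Let the costs take values in $[0,1]$ and be $L$-smooth in the $L_1$ norm, and let each be convex in the player's own strategy. For fixed $N$ and $L$, we compute such a union with $m^{O(q+\epsilon^{-2}\log^2(2/\epsilon)\log m)}$ polytopes and operations. For finite games in mixed strategies, with $M=m^N$ pure profiles, the bound is $M^{O(q+\epsilon^{-2}\log M)}$ for any number of players. We prove, without complexity assumptions, that the latter exponent is optimal up to an absolute constant factor when $\epsilon$ is below an absolute constant and $m\geq(N/\epsilon^2+q)^2$. This holds even for unions of arbitrary convex sets. If the smooth costs are jointly convex, then polynomially many polytopes suffice for fixed $N,L,q,\epsilon$. Without smoothness, exponentially many can be necessary even for jointly convex costs.
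\end{abstract}

\section{Introduction}
A Nash equilibrium~\cite{nash1951} is a joint strategy from which no player can profitably deviate on her own. In a convex game with a shared constraint set $\bbx$, in the sense of Rosen~\cite{rosen65}, equilibria exist but are often far from unique. One then wants to know the whole set $\NE(f,\bbx)$ of equilibria.

For linear games this set can be computed exactly by vector optimization~\cite{FR23}. For nonlinear games, Feinstein, Hey and Rudloff~\cite{FHR} proposed to compute a finite union of polytopes $X$ with
\begin{equation}\label{eq:sandwich}
\NE(f,\bbx)\subseteq X\subseteq\eNE(f,\bbx),
\end{equation}
where $\eNE(f,\bbx)$ is the set of $\epsilon$-equilibria. Such a set turns questions about all equilibria into convex problems. For instance, minimizing a convex criterion over each of its pieces gives an $\epsilon$-equilibrium that is at least as good as the best exact equilibrium. The construction in~\cite{FHR} requires each cost to be convex in the strategies of all players jointly. This is stronger than Rosen's assumption and fails already for bimatrix games. Moreover, no bound on the number of polytopes is given. The branch-and-bound method of~\cite{KSS24} for box constraints needs no convexity, but it works by subdividing the strategy space. A uniform subdivision has a number of cells that is exponential in the dimension.

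This paper asks how many pieces~\eqref{eq:sandwich} really requires. Each of $N$ players chooses a point of a simplex with $m$ vertices, and the players share $q\geq0$ linear inequalities. We write $M=m^N$. The costs take values in $[0,1]$, are $L$-smooth in each player's strategy with respect to the $L_1$ norm, and are convex in the player's own strategy. Finite games in mixed strategies are the case $L=0$. We prove the following.
\begin{itemize}
\item A set $X$ satisfying~\eqref{eq:sandwich} can be computed with
\[
M^{O(q+\Gamma^2\epsilon^{-2}\log M)},\qquad \Gamma=O\big(1+NL\log(2+NL/\epsilon)\big),
\]
polytopes and operations (Theorem~\ref{thm:main}). For fixed $N,L,q,\epsilon$ this is quasi-polynomial in the dimension. Neither joint convexity nor a constraint qualification is used.
\item For finite games the bound is sharp in all parameters at once. Let $\epsilon<1/12$, let $N/\epsilon^2$ exceed an absolute constant, and let $m\geq(N/\epsilon^2+q)^2$. Then the worst-case number of convex sets needed in~\eqref{eq:sandwich} is
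\[
M^{\Theta(q+\epsilon^{-2}\log M)}.
\]
We also determine the exponent for games with at least three players, few actions and no shared constraints (Corollary~\ref{cor:sharp}).
\item If the costs are in addition jointly convex, then the size and the number of operations are polynomial in $m$ for fixed $N,L,q,\epsilon$ (Theorem~\ref{thm:joint}). So, for smooth costs, the hypothesis of~\cite{FHR} makes the difference between polynomial and quasi-polynomial size. For jointly convex costs that are merely Lipschitz, the size can be exponential in $m$ (Example~\ref{ex:nonsmooth}).
\end{itemize}

Our upper bounds start from the sampling method of~\cite{Alt94,LMM03}. It finds a single $\epsilon$-equilibrium on a coarse grid, and it was extended to many players in~\cite{BBP17} and to costs that are Lipschitz in an $L_p$ norm, $p\geq2$, in~\cite{DFS20}. A sample is usually far from the equilibrium from which it was drawn. To obtain~\eqref{eq:sandwich}, one has to attach to each grid point a large polytope on which the costs hardly vary. For bimatrix games such polytopes are implicit in~\cite{ALSV13}. The closest earlier work is that of Bernasconi, Castiglioni, Celli and Farina~\cite{BCCF26}, who cover the joint values of polynomials of fixed degree by means of linear programs anchored at grid points. For fixed $N$, $q=0$ and polynomial costs of fixed degree, a quasi-polynomial bound is essentially contained in their construction. They treat the degree as a constant. Our main tool is a construction whose exponent is quadratic in the degree for polynomials with bounded Bernstein coefficients, which is optimal by our lower bound. This dependence gives the sharp result for many players. It also lets us pass from polynomials to all smooth costs while keeping the factor $\epsilon^{-2}$ up to logarithms.

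Concerning lower bounds, Golowich~\cite{Gol26} showed, under two conjectures on the class PPAD, that finding one $\epsilon$-equilibrium of a bimatrix game takes time $m^{(\epsilon^{-2}\log m)^{1-o(1)}}$ for a wide range of vanishing $\epsilon$. Our lower bounds concern the size of the output in~\eqref{eq:sandwich} and are unconditional. With many players the two problems separate. For $m=N^3$, $q=0$ and fixed $\epsilon<1/12$, one $\epsilon$-equilibrium of a finite game can be found in time $M^{O(\log\log M)}$ by~\cite{BBP17}, whereas~\eqref{eq:sandwich} can require $M^{\Omega(\log M)}$ convex sets.

\section{Definitions}
Let $N,m\geq2$, $M=m^N$ and $[m]=\{1,\dots,m\}$. Let $\Delta\subseteq\R^m$ be the probability simplex, with vertices $e_1,\dots,e_m$. Player $i\in[N]$ chooses $x_i\in\Delta$ and has a continuous cost $f_i:\Delta^N\to\R$. The shared constraint set is
\[
\bbx=\Big\{x\in\Delta^N\;\Big|\;\sum_{j=1}^NA_jx_j\leq b\Big\},\qquad A_j\in\R^{q\times m},\quad b\in\R^q,
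\]
where $q=0$ means $\bbx=\Delta^N$. Given the strategies $x_{-i}$ of her opponents, player $i$ may choose from $K_i(x_{-i})=\{z\in\Delta\;|\;(z,x_{-i})\in\bbx\}$.

\begin{definition}
The \textbf{regret} of player $i$ at $x\in\bbx$ is $f_i(x)-\min\{f_i(z,x_{-i})\;|\;z\in K_i(x_{-i})\}$. The set of $x\in\bbx$ at which all regrets vanish is $\NE(f,\bbx)$. The set of $x\in\bbx$ at which all regrets are at most $\epsilon$ is $\eNE(f,\bbx)$.
\end{definition}

\begin{definition}
An \textbf{$\epsilon$-enclosure} is a finite family of convex sets whose union $X$ satisfies~\eqref{eq:sandwich}. Its \textbf{size} is the number of sets. The least size of an $\epsilon$-enclosure is denoted by $\chi_\epsilon(f,\bbx)$.
\end{definition}

We call the components $x_j\in\Delta$ of a point $x\in\Delta^n$ its blocks. For a differentiable function $\phi$ we write $T_x\phi(y)=\phi(x)+\ip{\nabla\phi(x)}{y-x}$ for its tangent plane at $x$.

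\begin{definition}
A continuously differentiable function $\phi:\Delta^n\to\R$ is \textbf{$L$-smooth} if $|\phi(y)-T_x\phi(y)|\leq\frac L2\norm{y-x}_1^2$ whenever $x$ and $y$ differ in only one block.
\end{definition}

This holds, for example, if the second partial derivatives within each block are bounded by $L$ in absolute value. The $0$-smooth functions are those that are affine in each block. By a \emph{finite game} we mean a game with $0$-smooth costs with values in $[0,1]$. This is the mixed extension of a game with $m$ actions per player, possibly with shared constraints on the mixed strategies.

\begin{remark}\label{rem:polytopes}
Simplices stand for arbitrary polytopes with at most $m$ vertices, in spaces of any dimension. Write the strategy of player $j$ as $P_jx_j$ with $x_j\in\Delta$, where the columns of $P_j$ are the vertices. This substitution preserves all regrets, so the image of an $\epsilon$-enclosure is an $\epsilon$-enclosure. If the original costs are $L$-smooth with respect to a norm in which the vertices have length at most one, then the new costs are $L$-smooth in the above sense.
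\end{remark}

Let $\Delta_k$ be the set of points of $\Delta$ whose entries are multiples of $1/k$, so that $|\Delta_k|=\binom{m+k-1}{k}\leq m^k$. For $x\in\Delta^n$, draw $a_{jt}\in[m]$ with law $x_j$, independently for $j\in[n]$ and $t\in[k]$. The \emph{$k$-sample} of $x$ is the random point $\hat x^k\in\Delta_k^n$ with blocks $\frac1k\sum_te_{a_{jt}}$.

We will use smoothness in the following form. Let $Z_0,\dots,Z_J$ be a martingale in $\Delta^n$ with deterministic $Z_0$, each step of which changes one block by at most $\delta$ in the $L_1$ norm. The linear term of each step has mean zero, so for $L$-smooth $\phi$,
\begin{equation}\label{eq:martingale}
|\E\phi(Z_J)-\phi(Z_0)|\leq JL\delta^2/2.
\end{equation}

Logarithms are natural, and the constants in $O$, $\Omega$ and $\Theta$ are absolute unless some parameters are declared fixed. An \emph{operation} is a real arithmetic operation, a comparison, a square root, or an evaluation of a cost or of one of its partial derivatives.

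\section{Polytopes on which the costs are almost constant}\label{sec:cells}
No convexity of the costs is needed in this section. Given $\eta\in(0,1]$, let $S\geq0$ be the least integer with $2^S\geq4NL/\eta$, and put
\begin{equation}\label{eq:parameters}
\Gamma=1+2NLS,\qquad\theta=\frac{\eta}{12\Gamma},\qquad k=2\lceil3\theta^{-2}\log M\rceil.
\end{equation}
Note that $2^S\theta\leq1$. This is clear for $S=0$, and otherwise $2^S<8NL/\eta$ and $\theta\leq\eta/(24NL)$.

\begin{theorem}\label{thm:cells}
Let $f_1,\dots,f_N:\Delta^N\to[0,1]$ be $L$-smooth. There are polytopes $C(p)\subseteq\Delta^N$, $p\in\Delta_k^N$, that cover $\Delta^N$ and satisfy
\begin{equation}\label{eq:flat}
|f_i(y)-f_i(p)|\leq\eta,\qquad|f_i(z,y_{-i})-f_i(z,p_{-i})|\leq\eta
\end{equation}
for all $y\in C(p)$, $i\in[N]$ and $z\in\Delta$. A system of linear inequalities for $C(p)$ can be computed with $M^{O(2^S)}$ operations.
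\end{theorem}

The proof rests on three lemmata. The first writes each gradient of a multi-affine function as an average of vectors from a short list, with no loss in the natural bound on the variance. We extend $g:[m]^n\to\R$ to $\Delta^n$ by $g(z)=\E g(a)$, where the $a_s$ are independent with laws $z_s$. Let $\partial_sg(z)\in\R^m$ be the vector with entries $g(e_\omega,z_{-s})$, $\omega\in[m]$. For $v\in\R^m$ and $\xi\in\Delta$, let $\Var_\xi(v)$ be the variance of $v(\omega)$ when $\omega$ has law $\xi$.

\begin{lemma}\label{lem:variance}
Let $g:[m]^n\to\R$ satisfy $\max g-\min g\leq B$. Let $z\in\Delta^n$ and let $w=\hat z^2$ be its $2$-sample. Then
\[
\E\,\partial_sg(w)=\partial_sg(z)\quad\text{for all }s\in[n],\qquad\E\sum_{s=1}^n\Var_{z_s}(\partial_sg(w))\leq\frac{B^2}4.
\]
\end{lemma}
\begin{proof}
The first claim holds because $g$ is multi-affine and the blocks $w_s$ are independent with means $z_s$.

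For the second we use the orthogonal decomposition of Hoeffding and Efron--Stein~\cite{ES81}. For each $s$ choose an orthonormal basis $\varphi_{s,0}=1,\varphi_{s,1},\dots$ of $L^2(z_s)$. On the product of the supports of the $z_s$, write $g(a)=\sum_\alpha g_\alpha\prod_s\varphi_{s,\alpha_s}(a_s)$. Each $w_t$ is supported in the support of $z_t$. Hence, for $\omega$ in the support of $z_s$,
\[
g(e_\omega,w_{-s})=\sum_\alpha g_\alpha\,\varphi_{s,\alpha_s}(\omega)\prod_{t\neq s}\ip{\varphi_{t,\alpha_t}}{w_t}.
\]
For fixed $t$, the variables $\ip{\varphi_{t,\beta}}{w_t}$ with $\beta\neq0$ are centered, uncorrelated and of variance $1/2$, while $\ip{\varphi_{t,0}}{w_t}=1$. Variables with different $t$ are independent. If $|\alpha|$ denotes the number of nonzero entries of $\alpha$, it follows that
\[
\E\sum_s\Var_{z_s}(\partial_sg(w))=\sum_s\sum_{\alpha:\,\alpha_s\neq0}2^{1-|\alpha|}g_\alpha^2=\sum_{\alpha\neq0}|\alpha|\,2^{1-|\alpha|}g_\alpha^2\leq\sum_{\alpha\neq0}g_\alpha^2.
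\]
The last sum is the variance of $g(a)$, which is at most $B^2/4$.
\end{proof}

A \emph{kernel of order $d$ and width $B>0$} is a function $g:[m]^{N\times d}\to\R$ with $\max g-\min g\leq B$. It defines the polynomial $G(x)=\E g(a)$ on $\Delta^N$, where the $a_{jt}$ are independent and $a_{jt}$ has law $x_j$. For $w\in\Delta_2^{N\times d}$ define $\ell=(\ell_1,\dots,\ell_N)\in(\R^m)^N$ by
\[
\ell_j=\frac1{dB}\sum_{t=1}^d\partial_{jt}g(w).
\]
We call these vectors the \emph{tests} of $g$. There are at most $M^{2d}$ tests, and the entries of each $\ell_j$ lie in an interval of length one. Put $V_x(\ell)=\sum_j\Var_{x_j}(\ell_j)$. For $p\in\Delta^N$ consider the polytope
\begin{equation}\label{eq:cell}
C(g,p)=\Big\{y\in\Delta^N\;\Big|\;|\ip{\ell}{y-p}|\leq3\theta\sqrt{dV_p(\ell)}+3d\theta^2\text{ for every test $\ell$ of $g$}\Big\}.
\end{equation}
The tolerance of each test is adapted to its variance. This is what keeps the next estimate free of~$N$.

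\begin{lemma}\label{lem:cell}
Let $g$ be a kernel of order $d\leq1/\theta$ and width $B$.
\begin{itemize}
\item[(a)] If $y\in C(g,p)$, then $|G(y)-G(p)|\leq6Bd\theta$.
\item[(b)] For every $x\in\Delta^N$, we have $\bbp\big(x\notin C(g,\hat x^k)\big)\leq3M^{-4d}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $z=(1-\tau)p+\tau y$ with $0\leq\tau<1$. Repeat each block of $z$ $d$ times, let $w$ be the $2$-sample of the resulting point of $\Delta^{N\times d}$, and let $\ell$ be the corresponding random test. By Lemma~\ref{lem:variance} and the Cauchy--Schwarz inequality,
\[
\frac{\mathrm d}{\mathrm d\tau}G(z)=dB\,\E\ip{\ell}{y-p},\qquad
\E V_z(\ell)\leq\frac1{dB^2}\,\E\sum_{j,t}\Var_{z_j}(\partial_{jt}g(w))\leq\frac1{4d}.
\]
The variance is nonnegative and concave in the underlying law, so $V_z(\ell)\geq(1-\tau)V_p(\ell)$ for every test. Now~\eqref{eq:cell} and Jensen's inequality give
\[
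\Big|\frac{\mathrm d}{\mathrm d\tau}G(z)\Big|\leq dB\Big(\frac{3\theta}{2\sqrt{1-\tau}}+3d\theta^2\Big).
\]
The integral of the right-hand side over $[0,1]$ is $3Bd\theta(1+d\theta)\leq6Bd\theta$.

(b) This is an empirical Bernstein inequality, compare~\cite{MP09}. Let $p=\hat x^k$ be formed from the draws $a_{jt}$. Fix a test $\ell$ and put $u=kd\theta^2\geq6d\log M$. The variable $k\ip{\ell}{p-x}$ is a sum of independent centered variables that are bounded by one in absolute value and have total variance $kV_x(\ell)$. By Bernstein's inequality~\cite{BLM13}, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bernstein}
|\ip{\ell}{x-p}|\leq\sqrt{\frac{2V_x(\ell)u}k}+\frac{2u}{3k}.
\end{equation}
Next let
\[
Y=\sum_{j=1}^N\sum_{t=1}^{k/2}\big(\ell_j(a_{j,2t-1})-\ell_j(a_{j,2t})\big)^2.
\]
Then $\E Y=kV_x(\ell)$. Centering $\ell_j$ at its mean under $p_j$ and using $(\alpha-\beta)^2\leq2\alpha^2+2\beta^2$ shows that $Y\leq2kV_p(\ell)$. The summands of $Y$ are independent and lie in $[0,1]$, where $e^{-s}\leq1-s/2$. Thus $\E e^{-Y}\leq e^{-\E Y/2}$. By Markov's inequality, $\E Y\leq2Y+2u$ with probability at least $1-e^{-u}$, and then $V_x(\ell)\leq4V_p(\ell)+2u/k$. Inserting this in~\eqref{eq:bernstein} yields
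\[
|\ip{\ell}{x-p}|\leq3\sqrt{V_p(\ell)u/k}+3u/k,
\]
which is the inequality in~\eqref{eq:cell}. A union bound over the tests leaves a failure probability of at most $3M^{2d}e^{-u}\leq3M^{-4d}$.
\end{proof}

The last lemma expands a smooth function into polynomials. It uses Bernstein approximation on the simplex, as do~\cite{dKLP06,BCCF26}, but at all dyadic degrees. The widths will decrease like $1/d$, which exactly cancels the factor $d$ in Lemma~\ref{lem:cell}(a).

\begin{lemma}\label{lem:dyadic}
Let $\phi:\Delta^N\to[0,1]$ be $L$-smooth. There are kernels $g^d$ of order $d=1,2,4,\dots$, of width $1$ for $d=1$ and width $2NL/d$ for $d\geq2$, whose polynomials $G^d$ satisfy
\[
\Big|\phi-\sum_{s=0}^SG^{2^s}\Big|\leq NL\,2^{-S}\quad\text{on }\Delta^N.
\]
(If $L=0$, then $S=0$ and only $g^1$ is needed.) The kernel $g^d$ can be computed with $M^{O(d)}$ operations.
\end{lemma}
\begin{proof}
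For $a\in[m]^{N\times d}$ let $\bar a\in\Delta^N$ have the blocks $\frac1d\sum_te_{a_{jt}}$. Put $g^1(a)=\phi(\bar a)$. For $d\geq2$ take independent uniform signs $\sigma_{jt}$ and put
\[
\bar a^\sigma_j=\bar a_j+\frac1d\sum_{t=1}^{d/2}\sigma_{jt}\big(e_{a_{j,2t-1}}-e_{a_{j,2t}}\big),\qquad g^d(a)=\phi(\bar a)-\E_\sigma\phi(\bar a^\sigma).
\]
Thus $\bar a^\sigma_j$ is the empirical distribution of $d/2$ entries of row $j$, one from each pair. Revealing the signs one at a time gives a martingale in $\Delta^N$ from $\bar a$ to $\bar a^\sigma$ with $Nd/2$ steps of length at most $2/d$. By~\eqref{eq:martingale}, $|g^d|\leq NL/d$.

By construction, $G^1(x)=\E\phi(\hat x^1)$ and $G^d(x)=\E\phi(\hat x^d)-\E\phi(\hat x^{d/2})$. The series $\sum_sG^{2^s}(x)$ telescopes and converges to $\phi(x)$ by the law of large numbers. Its tail beyond $S$ is at most $\sum_{s>S}NL2^{-s}=NL2^{-S}$ in absolute value. Finally, $g^d$ has $M^d$ values, and each involves at most $M^d$ choices of signs.
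\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
Let $g_i^d$, $d=1,2,4,\dots,2^S$, be the kernels of $f_i$ from Lemma~\ref{lem:dyadic}. For $c\in[m]^d$ let $g^d_{i,c}(a)=g_i^d(c,a_{-i})$ be the kernel, of the same order and width, in which row $i$ is replaced by $c$. Define $C(p)$ as the intersection of the polytopes $C(g,p)$ over all kernels $g^d_i$ and $g^d_{i,c}$.

There are $N(1+m^d)\leq M^{2d}$ kernels of order $d$, which gives the bound on the number of operations. By Lemma~\ref{lem:cell}(b), every $x\in\Delta^N$ satisfies
\[
\bbp\big(x\notin C(\hat x^k)\big)\leq3\sum_{d\geq1}M^{-2d}<1,
\]
since $M\geq4$. So the polytopes cover $\Delta^N$. For $y\in C(p)$, Lemmata~\ref{lem:cell}(a) and~\ref{lem:dyadic} give
\[
|f_i(y)-f_i(p)|\leq6\theta(1+2NLS)+2NL\,2^{-S}\leq\eta.
\]
Furthermore, $G_i^d(z,y_{-i})$ is the average of the values $G^d_{i,c}(y)$ when the entries of $c$ are drawn independently from $z$. Hence $|G_i^d(z,y_{-i})-G_i^d(z,p_{-i})|$ also obeys the bound of Lemma~\ref{lem:cell}(a). The second inequality in~\eqref{eq:flat} follows by the same summation.
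\end{proof}

\section{Convex games}\label{sec:convex}
We now turn the cover of Section~\ref{sec:cells} into an enclosure for the following class of games.

\begin{assumption}\label{ass:convex}
\begin{enumerate}
\item Each cost $f_i:\Delta^N\to[0,1]$ is $L$-smooth.
\item Each cost $f_i$ is convex in $x_i$ for every fixed $x_{-i}\in\Delta^{N-1}$.
\end{enumerate}
\end{assumption}

There are three obstacles.
\begin{itemize}
\item[i)] Without joint convexity, the optimal cost of player $i$ need not be a convex function of $x_{-i}$, so it cannot be approximated as in~\cite{FHR}. Theorem~\ref{thm:cells} deals with this. On $C(p)$, the opponents' strategies may be replaced by $p_{-i}$ in the cost.
\item[ii)] They may not be replaced by $p_{-i}$ in the constraints. The point $p$ need not be feasible, and the optimal cost can be arbitrarily sensitive to the right-hand side. For affine costs we treat this dependence exactly in Subsection~\ref{sec:dual}.
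\item[iii)] To pass to affine costs we need few tangent planes whose minima approximate the optimal cost on all sets $K_i(x_{-i})$ at once. They are provided in Subsection~\ref{sec:tangent}.
\end{itemize}

\subsection{Eliminating the shared constraints}\label{sec:dual}
The following is a standard consequence of linear programming duality. A related enumeration of multiplier bases is used for generalized games in~\cite{CNTZ24}.

\begin{lemma}\label{lem:dual}
Let $T$ be an affine function on $\Delta^N$ and $i\in[N]$. With $M^{O(q+1)}$ operations one can compute a set $\acal_i(T)$ of at most $m^{q+1}$ affine functions such that
\[
\min_{z\in K_i(y_{-i})}T(z,y_{-i})=\max_{\alpha\in\acal_i(T)}\alpha(y_{-i})\quad\text{for all }y\in\bbx.
\]
\end{lemma}
\begin{proof}
Write $T(z,y_{-i})=\ip cz+T'(y_{-i})$. For $y\in\bbx$ the linear program on the left is feasible and bounded. Its value therefore equals the maximum of
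\[
T'(y_{-i})+\mu+\Big\langle\lambda,\sum_{j\neq i}A_jy_j-b\Big\rangle
\]
over the polyhedron $\{(\mu,\lambda)\in\R\times\R^q_+\;|\;\mu\leq c(\omega)+\ip{\lambda}{A_ie_\omega}\text{ for all }\omega\in[m]\}$. This polyhedron does not depend on $y$ and contains no line, so the maximum is attained at a vertex. There are at most $\binom{m+q}{q+1}\leq m^{q+1}$ vertices, and they can be listed by trying all bases.
\end{proof}

\subsection{Approximating the tangent planes}\label{sec:tangent}

\begin{lemma}\label{lem:tangent}
Let $\phi:\Delta^n\to\R$ be convex and $L$-smooth, and let $\kappa\geq n$ be an integer. For every $x\in\Delta^n$ there is an $r\in\Delta_\kappa^n$ such that
\[
T_r\phi\geq T_x\phi-4nL\sqrt{n/\kappa}\quad\text{on }\Delta^n.
\]
\end{lemma}
\begin{proof}
Put $\tau=\sqrt{n/\kappa}\leq1$. The function $\psi=\phi-T_x\phi$ is nonnegative and $L$-smooth, and $\psi(x)=0$. Revealing the draws of $\hat x^\kappa$ one at a time gives a martingale with $n\kappa$ steps of length at most $2/\kappa$. By~\eqref{eq:martingale}, $\E\psi(\hat x^\kappa)\leq2L\tau^2$. Choose $r\in\Delta_\kappa^n$ with $\psi(r)\leq2L\tau^2$.

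Let $z\in\Delta^n$. Moving block $j$ of $r$ to $r_j+\tau(z_j-r_j)$ shows that
\[
0\leq\psi(r)+\tau\ip{\nabla_j\psi(r)}{z_j-r_j}+2L\tau^2.
\]
Hence $\ip{\nabla_j\psi(r)}{z_j-r_j}\geq-4L\tau$. Summing over $j$ gives $T_r\phi(z)-T_x\phi(z)=T_r\psi(z)\geq-4nL\tau$.
\end{proof}

\subsection{Algorithm and main result}

\begin{alg}\label{alg}
\leavevmode
\begin{description}
\item[Input:] A game satisfying Assumption~\ref{ass:convex}, the constant $L$, and $\epsilon\in(0,1]$. Put $\eta=\epsilon/5$ and define $S,\Gamma,\theta,k$ as in~\eqref{eq:parameters}.
\item[For each] $p\in\Delta_k^N$ do
\item[step 1:] Compute the polytope $C(p)$ of Theorem~\ref{thm:cells}.
\item[step 2:] For each player $i$, let $\phi_i=f_i(\cdot,p_{-i})$ and compute
\[
\acal_i^p=\bigcup_{r\in\Delta_k}\acal_i(T_r\phi_i).
\]
Here $T_r\phi_i$ is regarded as an affine function on $\Delta^N$ that depends on block $i$ only.
\item[step 3:] For each $\alpha=(\alpha_1,\dots,\alpha_N)\in\acal_1^p\times\dots\times\acal_N^p$ form the polytope
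\[
X(p,\alpha)=\{y\in\bbx\cap C(p)\;|\;\alpha_i(y_{-i})\geq f_i(p)-3\eta\text{ for all }i\in[N]\}.
\]
\item[Output:] The family of all polytopes $X(p,\alpha)$, with union $X$.
\end{description}
\end{alg}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:convex}, the output of Algorithm~\ref{alg} satisfies
\[
\NE(f,\bbx)\subseteq X\subseteq\eNE(f,\bbx).
\]
It consists of at most
\begin{equation}\label{eq:count}
\binom{m+k-1}{k}^{2N}M^{q+1}\leq M^{2k+q+1}
\end{equation}
polytopes and is computed with $M^{O(k+q)}$ operations. Here $k=O(\Gamma^2\epsilon^{-2}\log M)$ and $\Gamma=O(1+NL\log(2+NL/\epsilon))$. For finite games, $\Gamma=1$.
\end{theorem}

The proof compares the optimal cost of player $i$ with
\[
v_i^p(y)=\min\{f_i(z,p_{-i})\;|\;z\in K_i(y_{-i})\},\qquad y\in\bbx.
\]

\begin{lemma}\label{lem:value}
Under Assumption~\ref{ass:convex}, all $p\in\Delta_k^N$, $i\in[N]$ and $y\in\bbx$ satisfy
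\[
v_i^p(y)-\eta\leq\max_{\alpha_i\in\acal_i^p}\alpha_i(y_{-i})\leq v_i^p(y).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dual}, the middle term equals $\max_{r\in\Delta_k}\min_{K_i(y_{-i})}T_r\phi_i$. The upper bound holds since $T_r\phi_i\leq\phi_i$.

For the lower bound, let $z^*$ minimize $\phi_i$ on the convex set $K_i(y_{-i})$. First-order optimality gives $T_{z^*}\phi_i\geq v_i^p(y)$ on this set. Lemma~\ref{lem:tangent}, with $n=1$ and $\kappa=k$, provides an $r\in\Delta_k$ with $T_r\phi_i\geq T_{z^*}\phi_i-4L/\sqrt k$. We have $\Gamma\geq L$, since $S=0$ forces $L\leq1$. Hence $4L/\sqrt k\leq4L\theta\leq\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x\in\NE(f,\bbx)$ and choose $p$ with $x\in C(p)$. For all $z\in K_i(x_{-i})$, the inequalities~\eqref{eq:flat} give
\[
f_i(z,p_{-i})\geq f_i(z,x_{-i})-\eta\geq f_i(x)-\eta\geq f_i(p)-2\eta.
\]
By Lemma~\ref{lem:value}, each $\acal_i^p$ contains an $\alpha_i$ with $\alpha_i(x_{-i})\geq f_i(p)-3\eta$. Thus $x\in X(p,\alpha)$.

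Conversely, let $y\in X(p,\alpha)$ and $z\in K_i(y_{-i})$. Then
\[
f_i(z,y_{-i})\geq v_i^p(y)-\eta\geq\alpha_i(y_{-i})-\eta\geq f_i(p)-4\eta\geq f_i(y)-5\eta,
\]
so $y\in\eNE(f,\bbx)$.

There are $|\Delta_k|^N$ points $p$, and $|\acal_i^p|\leq|\Delta_k|\,m^{q+1}$. This proves~\eqref{eq:count}. The bound on the operations follows from Theorem~\ref{thm:cells}, Lemma~\ref{lem:dual} and $2^S\leq1/\theta\leq k$.
\end{proof}

\begin{remark}
The second setting of~\cite{FHR} has independent convex constraints. It is covered when $\bbx=\bbx_1\times\dots\times\bbx_N$ with nonempty compact convex sets $\bbx_i\subseteq\Delta$. Keep the convex set $\bbx\cap C(p)$ exactly when $f_i(p)\leq\min_{z\in\bbx_i}f_i(z,p_{-i})+2\eta$ for all $i$. The two chains of inequalities above show that this gives a $4\eta$-enclosure of size at most $M^k$.
\end{remark}

\subsection{Jointly convex costs}
Under the convexity hypothesis of~\cite{FHR}, the polytopes $C(p)$ are not needed and the factor $\log M$ disappears from the exponent.

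\begin{theorem}\label{thm:joint}
Let Assumption~\ref{ass:convex} hold, let every $f_i$ be convex on $\Delta^N$, and let $\epsilon\in(0,1]$. Then an $\epsilon$-enclosure consisting of polytopes can be computed with $M^{O(q+N^2+N^4L^2/\epsilon^2)}$ operations.
\end{theorem}
\begin{proof}
Let $\kappa=\max\{N,\lceil64N^3L^2/\epsilon^2\rceil\}$, so that the error in Lemma~\ref{lem:tangent} with $n=N$ is at most $\epsilon/2$. Then $\underline f_i=\max_{r\in\Delta_\kappa^N}T_rf_i$ satisfies $f_i-\epsilon/2\leq\underline f_i\leq f_i$. For each choice of $\alpha_i\in\bigcup_{r\in\Delta_\kappa^N}\acal_i(T_rf_i)$, $i\in[N]$, output the polytope
\[
\{y\in\bbx\;|\;\underline f_i(y)\leq\alpha_i(y_{-i})+\epsilon/2\text{ for all }i\in[N]\}.
\]
There are at most $M^{N\kappa+q+1}$ choices, and each adds at most $NM^\kappa$ inequalities to those of $\bbx$.

If $y$ lies in such a polytope and $z\in K_i(y_{-i})$, then $f_i(y)\leq\alpha_i(y_{-i})+\epsilon\leq f_i(z,y_{-i})+\epsilon$. If $x\in\NE(f,\bbx)$, then first-order optimality gives $T_xf_i(z,x_{-i})\geq f_i(x)$ for $z\in K_i(x_{-i})$. Lemmata~\ref{lem:tangent} and~\ref{lem:dual} then provide an $\alpha_i$ with $\alpha_i(x_{-i})\geq f_i(x)-\epsilon/2\geq\underline f_i(x)-\epsilon/2$.
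\end{proof}

\section{Examples and lower bounds}\label{sec:lower}
The examples of this section show that the preceding results cannot be improved much. Throughout, let
\[
\nu=N/\epsilon^2.
\]
We make no attempt to optimize the numerical constants.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever $0<\epsilon<1/12$ and $\nu\geq2^{64}$.
\begin{itemize}
\item[(a)] If $m\geq\nu$, there is a finite game with $q=0$ and $\log\chi_\epsilon(f,\bbx)\geq cN\nu\log^2(2m/\nu)$.
\item[(b)] If $N\geq3$ and $m\leq\nu$, there is a finite game with $q=0$ and $\log\chi_\epsilon(f,\bbx)\geq cNm\log(2\nu/m)$.
\item[(c)] If $q\geq6$ and $m\geq4q$, there is a finite game with linear costs, $q$ shared constraints and $\log\chi_\epsilon(f,\bbx)\geq cNq\log(m/(4q))$.
\end{itemize}
\end{theorem}

Let $\chi(N,m,q,\epsilon)$ be the largest value of $\chi_\epsilon(f,\bbx)$ among the finite games with these parameters.

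\begin{corollary}\label{cor:sharp}
Let $0<\epsilon<1/12$ and $\nu\geq2^{64}$.
\begin{itemize}
\item[(a)] If $m\geq(\nu+q)^2$, then $\chi(N,m,q,\epsilon)=M^{\Theta(q+\epsilon^{-2}\log M)}$.
\item[(b)] If $N\geq3$ and $m\leq\nu/\log\nu$, then $\chi(N,m,0,\epsilon)=(\nu/m)^{\Theta(Nm)}$.
\end{itemize}
In both cases the output of Algorithm~\ref{alg} satisfies the upper bound.
\end{corollary}
\begin{proof}
(a) The upper bound is~\eqref{eq:count}. For the lower bound, note that $2m/\nu\geq\sqrt m$ and $N\nu\log^2m=\epsilon^{-2}\log^2M$. So Theorem~\ref{thm:lower}(a), with $q$ vacuous constraints added, gives the second term of the exponent. If $q<6$, this term dominates the first. Otherwise $m/(4q)\geq m^{1/4}$, and Theorem~\ref{thm:lower}(c) gives the first term.

(b) The lower bound is Theorem~\ref{thm:lower}(b). In~\eqref{eq:count} use $\binom{m+k-1}{k}\leq(e(1+k/m))^m$. Here $k=O(\nu\log m)$ and $\log m\leq\nu/m$, so $k/m=O((\nu/m)^2)$.
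\end{proof}

In particular, for two actions per player and fixed $\epsilon<1/12$, the worst-case size is $N^{\Theta(N)}$. This is superpolynomial in the size $N2^N$ of the cost tables.

All lower bounds rest on an elementary principle, familiar from mixed-integer convex programming~\cite{LVZ22}. If the segment between any two members of a set of equilibria leaves $\eNE(f,\bbx)$, then $\chi_\epsilon(f,\bbx)$ is at least the cardinality of that set. We also use the Gilbert--Varshamov bound: there are at least $e^{D/8}$ vectors in $\{-1,1\}^D$ any two of which differ in at least $D/4$ coordinates.

\subsection{Two players}\label{sec:two}
We first simulate a scalar product in high dimension by a bounded matrix of moderate size. The use of blocks is related to birthday repetition~\cite{AIM14}, and scaled cubes in convex hulls of few sign vectors serve a similar purpose in~\cite{Gol26}. The next lemma is a well-known variant of Kashin's theorem~\cite{Kas77}, and we include its short proof.

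\begin{lemma}\label{lem:kashin}
Let $d\geq1$ and $\gamma=1/(4\sqrt d)$. There are $u^1,\dots,u^{64d}\in\{-1,1\}^d$ such that for every $v\in[-1,1]^d$ there is a $\beta(v)\in[-1,1]^{64d}$ with $\frac1{64d}\sum_l\beta_l(v)u^l=\gamma v$.
\end{lemma}
\begin{proof}
Choose the $u^l$ independently and uniformly, and put $Z(\xi)=\frac1{64d}\sum_l|\ip{u^l}\xi|$ for Euclidean unit vectors $\xi$. The second and fourth moments of $\ip{u^l}\xi$ are $1$ and at most $3$. So H\"older's inequality gives $\E Z(\xi)\geq3^{-1/2}$. Let $\sigma_l$ be independent uniform signs. The symmetrization and contraction inequalities~\cite[Chapter~11]{BLM13} give the first two steps in
\[
\E\sup_\xi\big(\E Z(\xi)-Z(\xi)\big)\leq\frac2{64d}\,\E\sup_\xi\sum_l\sigma_l|\ip{u^l}\xi|\leq\frac2{64d}\,\E\Big\Vert\sum_l\sigma_lu^l\Big\Vert_2\leq\frac14.
\]
Hence $Z\geq1/4$ on the whole sphere for some choice of the $u^l$. But $Z$ is the support function of the set $\{\frac1{64d}\sum_l\beta_lu^l\;|\;\beta\in[-1,1]^{64d}\}$. This set therefore contains the Euclidean ball of radius $1/4$, and so it contains $\gamma v$.
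\end{proof}

Let $r,d\geq1$ be integers with $m\geq64d\,4^r$, and put $D=r^2d$. Write $w\in[-1,1]^D$ as an array of vectors $w_{st}\in[-1,1]^d$, $s,t\in[r]$. We use the normalized scalar product $(w\,|\,w')=\frac1D\ip w{w'}$ and the norm $|w|=(w\,|\,w)^{1/2}$.

The row player has the actions $(s,h,\sigma,\zeta)\in[r]\times[d]\times\{-1,1\}^r\times\{0,1\}$. The column player has the actions $(t,l,\tau)\in[r]\times[64d]\times\{-1,1\}^r$. Both sets have at most $m$ elements, and we duplicate actions to reach exactly $m$. Consider the matrix with entries
\[
H\big((s,h,\sigma,\zeta),(t,l,\tau)\big)=\sigma_t\,\tau_s\,u^l(h)\in\{-1,1\},
\]
extended bilinearly to mixed strategies. To each $w$ we associate two mixed strategies.
\begin{itemize}
\item Under $x^w$, the pair $(s,h)$ is uniform. Given this pair, the variables $\sigma_t$ and $\zeta$ are independent with means $w_{st}(h)$ and $|w|^2$.
\item Under $y^w$, the pair $(t,l)$ is uniform. Given this pair, the variables $\tau_s$ are independent with means $\beta_l(w_{st})$.
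\end{itemize}
Lemma~\ref{lem:kashin} gives
\begin{equation}\label{eq:H}
H\big((s,h,\sigma,\zeta),y^{w'}\big)=\frac\gamma r\sum_{t=1}^r\sigma_tw'_{st}(h),\qquad H(x^w,y^{w'})=\gamma\,(w\,|\,w').
\end{equation}

\begin{lemma}\label{lem:two}
If $m\geq64d\,4^r$ and $\epsilon<1/(128\sqrt d)$, then the two-player game with $f_1=(1-H)/2$, $f_2=0$ and $q=0$ satisfies $\log\chi_\epsilon(f,\bbx)\geq r^2d/8$.
\end{lemma}
\begin{proof}
For $w\in\{-1,1\}^D$, \eqref{eq:H} shows that $H(\cdot,y^w)\leq\gamma=H(x^w,y^w)$. So $(x^w,y^w)$ is an equilibrium. Let $w,w'\in\{-1,1\}^D$ differ in at least $D/4$ coordinates, and put $\bar w=\frac34w+\frac14w'$. At the point $\frac34(x^w,y^w)+\frac14(x^{w'},y^{w'})$, the row player gains
\[
\frac\gamma2\,(w-\bar w\,|\,\bar w)\geq\frac\gamma{32}>\epsilon
\]
by switching to $x^w$. The Gilbert--Varshamov bound completes the proof.
\end{proof}

\subsection{Many players}
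With many players we use about $N/2$ copies of this matrix. One further player observes all of them, and she can detect a common bias of order $\epsilon/\sqrt N$. Call $(r,d)$ \emph{admissible} if $m\geq64d\,4^r$ or $r=d=1$.

\begin{lemma}\label{lem:gadget}
Let $(r,d)$ be admissible and $D=r^2d$. There are a matrix $F\in[-1,1]^{m\times m}$ and strategies $x^w,y^w\in\Delta$, $w\in[-1,1]^D$, such that for all $w,w'$,
\[
F(x^w,y^w)=0,\qquad F\Big(\frac{x^w+x^{w'}}2,\frac{y^w+y^{w'}}2\Big)\geq\frac{|w-w'|^2}{256\sqrt d}.
\]
\end{lemma}
\begin{proof}
If $m\geq64d\,4^r$, use the strategies of Subsection~\ref{sec:two} and the matrix with entries $(\gamma\zeta-H)/2$. By~\eqref{eq:H}, $F(x^w,y^{w'})=\frac\gamma2(w\,|\,w-w')$. The value at the midpoint is therefore $\frac\gamma8|w-w'|^2=|w-w'|^2/(32\sqrt d)$.

If $r=d=1$, let $F(x,y)=x(1)y(1)-\frac14$. With $\xi=(3+w)/4\in[\frac12,1]$, choose strategies with $x^w(1)=\xi$ and $y^w(1)=1/(4\xi)$. The value at the midpoint is $(\xi-\xi')^2/(16\xi\xi')\geq(w-w')^2/256$.
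\end{proof}

\begin{lemma}\label{lem:amplify}
For each $n\geq1$ there is a multi-affine function $\Phi:[-1,1]^n\to[-1,1]$ with $\Phi(0)=0$ and
\[
\Phi(\pi)\geq\frac16\min\Big\{1,\frac{\pi_1+\dots+\pi_n}{\sqrt n}\Big\}\quad\text{for all }\pi\in[0,1]^n.
\]
\end{lemma}
\begin{proof}
Let $\psi(t)=\max\{-1,\min\{1,t/(3\sqrt n)\}\}$. Put $\Phi(\pi)=\E\psi(\sigma_1+\dots+\sigma_n)$, where the $\sigma_j$ are independent signs with means $\pi_j$. This function is multi-affine, and $\Phi(0)=0$ because $\psi$ is odd. With $Z_j=\sum_{l\neq j}\sigma_l$,
\[
\frac{\partial\Phi}{\partial\pi_j}=\frac12\E\big[\psi(Z_j+1)-\psi(Z_j-1)\big]\geq\frac{\bbp(|Z_j|\leq2\sqrt n)}{3\sqrt n}\geq0.
\]
If $\pi\geq0$ and $\sum_l\pi_l\leq\sqrt n$, then $\E Z_j^2\leq2n$. By Markov's inequality, each partial derivative is then at least $1/(6\sqrt n)$. Integration along the segment from $0$ to $\pi$ gives the claim.
\end{proof}

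\begin{lemma}\label{lem:many}
Let $N\geq3$ and $\epsilon<1/12$, and let $(r,d)$ be admissible with $2^{32}d\leq\nu$. There is a finite game with $q=0$ and
\[
\log\chi_\epsilon(f,\bbx)\geq\frac{Nr^2d}{16}\log\frac\nu{2^{32}d}.
\]
\end{lemma}
\begin{proof}
Let $n=\lfloor(N-1)/2\rfloor\geq N/4$. Players $1,\dots,N-1$ have cost zero, and
\[
f_N(x)=\frac12+\frac12\,x_N(1)\,\Phi\big(F(x_1,x_2),\dots,F(x_{2n-1},x_{2n})\big).
\]
This function is affine in each block and has values in $[0,1]$. Given $\mathbf w=(w_1,\dots,w_n)\in[-1,1]^{nD}$, let players $2j-1$ and $2j$ use $x^{w_j}$ and $y^{w_j}$, and let the remaining players use $e_1$. All arguments of $\Phi$ vanish, so this is an equilibrium.

Define $\rho>0$ by $\rho^2=6656\sqrt{d/\nu}$, and suppose that $\frac1n\sum_j|w_j-w_j'|^2\geq\rho^2$. At the midpoint of the two corresponding equilibria, Lemma~\ref{lem:gadget} shows that the arguments of $\Phi$ are nonnegative and have sum at least
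\[
\frac{n\rho^2}{256\sqrt d}=\frac{26n\epsilon}{\sqrt N}\geq13\epsilon\sqrt n.
\]
By Lemma~\ref{lem:amplify}, player $N$ gains at least $\frac1{12}\min\{1,13\epsilon\}>\epsilon$ there by switching to $e_2$.

Take a maximal set of points $\mathbf w$ with this separation. The Euclidean balls of radius $\rho\sqrt{nD}$ around them cover the cube, which has volume $2^{nD}$. Each ball has volume at most $(\sqrt{2\pi e}\,\rho)^{nD}\leq(6\rho)^{nD}$. So the set has at least $(3\rho)^{-nD}$ elements. The claim follows from $(3\rho)^4=81\cdot6656^2\,d/\nu\leq2^{32}d/\nu$ and $n\geq N/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
For (a), take $d=\lfloor2^{-34}\nu\rfloor$ and $r=\lfloor\log_4(4m/\nu)\rfloor\geq1$. Then $64d\,4^r\leq m$ and $r^2d=\Omega(\nu\log^2(2m/\nu))$. If $N\geq3$, apply Lemma~\ref{lem:many}, in which the logarithm is at least $\log4$. If $N=2$, then $128\sqrt d\leq2^{-10}\sqrt2/\epsilon$, so Lemma~\ref{lem:two} applies.

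For (b), apply Lemma~\ref{lem:many} with $r=1$ and $d=\max\{1,\lfloor2^{-34}m\rfloor\}=\Omega(m)$. This pair is admissible. If $m\geq2^{34}$, then $\nu/(2^{32}d)\geq4\nu/m$. Otherwise $d=1$ and $\nu/2^{32}\geq\sqrt\nu\geq\sqrt{2\nu/m}$.
\end{proof}

\subsection{Shared constraints}
The next game has linear costs. It therefore also shows that the term $q$ in Theorem~\ref{thm:joint} is needed.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Put
\[
n=\lfloor N/2\rfloor\geq N/3,\qquad Q=\lfloor q/6\rfloor\geq q/12,\qquad R=\lfloor m/(3Q)\rfloor\geq m/q.
\]
The actions are the pairs $(s,t)\in[Q]\times[2R+1]$, together with enough copies of $(1,1)$ to reach $m$. Let $A$ be the matrix with $Q$ groups of three rows whose column $(s,t)$ equals $(1,t,t^2)^\top$ in group $s$ and vanishes elsewhere. Impose
\[
\sum_{j=1}^{2n}(-1)^jAx_j=0.
\]
This takes $6Q\leq q$ inequalities, and the remaining ones are vacuous. The cost of each player $j\leq2n$ is the probability that her own $t$ is even. If $N$ is odd, the last player has cost zero and will always use $e_1$.

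For an array $(t_{js})\in\{2,4,\dots,2R\}^{n\times Q}$, let players $2j-1$ and $2j$ both play uniformly on the actions $(s,t_{js})$, $s\in[Q]$. This profile is feasible. A feasible deviation of one of these players preserves the probability of each $s$, as well as the conditional mean and variance of $t$ given $s$. These variances vanish, so her only feasible strategy is the current one. The profile is thus an equilibrium.

Consider the midpoint of two such profiles, and a position $(j,s)$ with $t_{js}\neq t'_{js}$. Given $s$, the variable $t$ of player $2j$ has an integer mean $\mu$ and variance $\delta^2$, where $\delta=|t_{js}-t'_{js}|/2\geq1$. On the odd numbers in $[2R+1]$ there is a law with mean $\mu$ and variance at most $1$, supported on $\mu$ or on $\mu\pm1$. There is another with mean $\mu$ and variance $(\delta+1)^2$, supported on $\mu\pm(\delta+1)$. A mixture of the two has variance $\delta^2$. Switching to it is feasible and removes the cost incurred in group $s$. So the regret of player $2j$ is at least the fraction of $s$ with $t_{js}\neq t'_{js}$.

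If two arrays differ in at least half of their positions, some player therefore has regret at least $1/2$ at the midpoint. At most $2^{nQ}R^{nQ/2}$ arrays differ from a given one in fewer positions. A greedy choice yields $\chi_\epsilon(f,\bbx)\geq(R/4)^{nQ/2}\geq(m/(4q))^{Nq/72}$.
\end{proof}

\subsection{Nonsmooth costs}
Finally, smoothness cannot be weakened to Lipschitz continuity, even under the assumptions of~\cite{FHR}.

\begin{example}\label{ex:nonsmooth}
Let $N=2$ and $q=0$, and let $m$ be even. Let $\bar e$ be the barycenter of $\Delta$, and put $\phi(y)=\frac12\norm{y-\bar e}_1\in[0,1]$. Consider
\[
f_1(x)=\tfrac12\max\{x_1(1),\,2\phi(x_2)-x_1(1)\},\qquad f_2=0.
\]
These costs are jointly convex, take values in $[0,1]$ and are $1$-Lipschitz in the $L_1$ norm. The regret of player~1 is $\frac12|x_1(1)-\phi(x_2)|$.

Split the actions into $m/2$ pairs. A vector $w\in\{-1,1\}^{m/2}$ selects one action from each pair. Let $y^w$ be uniform on the selected actions, so that $\phi(y^w)=1/2$. Then $(\frac12(e_1+e_2),y^w)$ is an equilibrium. If $w$ and $w'$ differ in at least a quarter of their coordinates, then $\phi(\frac12(y^w+y^{w'}))\leq3/8$, and the regret at the midpoint is at least $1/16$. Hence $\chi_\epsilon(f,\bbx)\geq e^{m/16}$ for all $\epsilon<1/16$.
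\end{example}

\begin{remark}
Finite games are $L$-smooth for every $L$. So for fixed $N$ and $L$, in the range of Corollary~\ref{cor:sharp}(a), the exponent in Theorem~\ref{thm:main} is optimal up to a factor $O(\log^2(2/\epsilon))$. Some questions remain open. We do not know the optimal dependence on $N$ when $L>0$. For finite games with $N\geq3$, $q=0$ and $\nu/\log\nu<m<\nu^2$, our bounds on $\log\chi$ can differ by a factor of up to $O(\log^2m)$. Lastly, the lower bounds are worst-case statements, obtained from games with degenerate best responses, and we make no claim about generic games.
\end{remark}

\end{document}
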